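\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=magenta]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sob}{\mathsf{W}}
\newcommand{\oP}{\overline{P}}
\newcommand{\hJ}{\widehat{J}_\lambda}
\newcommand{\proofstep}[1]{\par\medskip\noindent\underline{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Convergence Rate for\\ Sobolev Regularized Score Difference Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

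\begin{document}
\maketitle

\begin{abstract}
The score difference $\nabla\log(q/p)$ can be estimated by training a sparse neural classifier with a gradient penalty and differentiating its logit. Xie, Blanchet and Xu showed that, in dimension $d$ and for smoothness $2\le s\le4$, this logit has squared $H^1$ error $\mathcal O(n^{-\frac{s-1}{d+2s-2}}\log n)$ with probability at least $1-2n^{-2}$. We give a short proof of their theorem. We compare each network directly with the true log-density ratio, so the penalized population minimizer and its bias never appear. The probabilistic part consists of Bernstein's inequality and one union bound. The same argument removes the restriction $s\le4$ and, with another tuning, gives the faster rate $(\log n/n)^{\frac{s}{d+2s}}$.
\end{abstract}

\section{Introduction}

The score difference between a target density $q$ and a source density $p$ is the gradient of $f^\star=\log(q/p)$. It is the correction that turns a score model for $p$ into one for $q$, which explains its use in transfer learning and in the guidance of diffusion models. Logistic regression on samples from $p$ and $q$ estimates $f^\star$, but accurate values do not imply accurate gradients. Xie, Blanchet and Xu \cite{XBX} therefore add the penalty $\lambda|\nabla f|^2$ to the logistic loss. Their main theorem \cite[Theorem~3.1]{XBX} bounds the $H^1$ error of the resulting estimator over a class of clipped sparse networks.

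Their proof is organized around the minimizer $f_\lambda$ of the penalized population risk. It constructs $f_\lambda$ by weak compactness and bounds its bias through a variational inequality. It then proves an oracle inequality relative to $f_\lambda$ by local Rademacher complexities, using symmetrization, contraction, Dudley's integral, peeling and Talagrand's inequality. The approximating network comes from a spline quasi-interpolant, built from boundary knots and local coefficient functionals.

We prove the same theorem without these steps. Although $f^\star$ does not minimize the penalized risk, it behaves like a minimizer up to an additive error $\mathcal O(\lambda^2)$, and the theorem asks for no better accuracy. More precisely, for a fixed $f$, the empirical objective at $f$ minus its value at $f^\star$ lies between two constant multiples of
\begin{equation}\label{eq:energy}
\cE(f):=\|f-f^\star\|_{L^2(\mu)}^2+\lambda\|\nabla(f-f^\star)\|_{L^2(\mu)}^2,
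\end{equation}
up to $\mathcal O(\lambda^2+t/n)$ and with probability at least $1-2e^{-t}$. Here $\mu$ is the equal mixture of $p$ and $q$. We apply the lower bound to a finite net of networks and the upper bound to one good network, and the theorem follows. Apart from calculus, the proof uses three textbook facts: Bernstein's inequality, Stein's extension theorem and the Bramble--Hilbert lemma. The lower bound and the diffusion extension in \cite{XBX} are separate results, which we neither use nor reprove.

\paragraph{Closely related literature.}
Two lines of work bear on this note: the analysis of gradient penalties, and the statistical theory of neural networks.

Ding, Duan, Jiao and Yang \cite{DDJY} analyzed gradient-penalized least squares over networks. Our use of Green's identity under a Neumann condition comes from their work and from \cite{XBX}. Comparing a regularized estimator directly with the truth is a classical device for Tikhonov regularization \cite{EKN}. The closest later work is by Xu and Yang \cite{XY}. Their Lemma~3.8 is an oracle inequality with the same three kinds of terms as \eqref{eq:general} below, and they already obtain the exponent $s/(d+2s)$, including for the logistic loss. Their results assume a convex hypothesis class and hold in expectation, with rates for $C^s$ targets over polynomial sieves. They therefore do not cover the theorem of \cite{XBX}, which is a high-probability bound for $H^s$ targets over a nonconvex class. We know of no earlier proof of that theorem besides the original one.

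Combining Bernstein's inequality with a union bound over discretized network weights goes back to Barron \cite{Barron}, and we count sparse networks as in \cite{SH}. Gluing local polynomials with a partition of unity is the method of Melenk and Babu\v ska \cite{MB}; it was used for networks in \cite{Yarotsky,GR}. The exact representation of products and B-splines by rectified powers is also known \cite{LTY,Lu}. As in \cite{XY}, a strict margin in the uniform bounds keeps the approximant inside the class. Our contribution is to reduce the theorem to these tools, through the two-sided bound of Lemma~\ref{lem:single} and the treatment of clipping in Lemma~\ref{lem:net}.

\section{Problem setup and the estimator}\label{sec:setup}

We work in the setting of \cite[Section~2]{XBX}. Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary (of class $C^1$ suffices), and let $p,q$ be probability densities on $\Omega$. Put
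\[
\rho:=\tfrac12(p+q),\qquad \mu(dx):=\rho(x)\,dx,\qquad f^\star:=\log(q/p).
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\|h\|_{H^1(\mu)}^2=\|h\|^2+\|\nabla h\|^2$.

\begin{assumption}[Densities]\label{ass}
The following hold.
\begin{enumerate}
\item The densities $p,q$ belong to $C^2(\overline\Omega)$ and are strictly positive on $\overline\Omega$.
\item With $\nu$ the outer unit normal, $\rho\,\partial_\nu f^\star=0$ on $\partial\Omega$.
\item For some integer $s\ge2$, $f^\star\in H^s(\Omega)$.
\end{enumerate}
\end{assumption}

In particular $f^\star\in C^2(\overline\Omega)$. Fix any constants $M^\star<M_0<M$ such that $|f^\star|\le M^\star$ and $|\nabla f^\star|\le M^\star$ on $\Omega$.

\paragraph{Binary classification reformulation.}
The data are independent samples $X_1^p,\dots,X_n^p\sim p$, labeled $0$, and $X_1^q,\dots,X_n^q\sim q$, labeled $1$. For a function $g(x,y)$ on $\Omega\times\{0,1\}$, set
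\[
\oP_ng:=\frac1{2n}\sum_{i=1}^n\big[g(X_i^p,0)+g(X_i^q,1)\big],\qquad \oP g:=\E\,\oP_ng.
\]
If $g$ does not depend on $y$, then $\oP g=\int g\,d\mu$. The cross-entropy loss is $\ell(y,u):=\log(1+e^u)-yu$. Its derivative in $u$ is $\sigma(u)-y$, where $\sigma(u):=1/(1+e^{-u})$.

\paragraph{Function class.}
Let $\eta(t):=\max\{t,0\}^3$, acting coordinatewise. A network of depth $L$ and width $W$ is a function
\[
u_\theta=A_L\circ\eta\circ A_{L-1}\circ\cdots\circ\eta\circ A_1:\R^d\to\R,
\]
where the $A_l$ are affine, each hidden layer has $W$ units, and the vector $\theta$ lists all weights and biases. Let $T:\R\to[-M,M]$ be any $C^1$ function with $0\le T'\le1$ and $T(u)=u$ for $|u|\le M_0$. The hypothesis class is
\[
\cF=\cF_M(L,W,S,B):=\big\{f=T\circ u_\theta:\ \|\theta\|_0\le S,\ \|\theta\|_\infty\le B,\ |\nabla f|\le M\text{ on }\Omega\big\},
\]
where $\|\theta\|_0$ is the number of nonzero entries of $\theta$.

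\paragraph{Learning method.}
For $\lambda>0$, define
\[
\Lambda_f(x,y):=\ell(y,f(x))+\lambda|\nabla f(x)|^2,\qquad \hJ(f):=\oP_n\Lambda_f .
\]
The estimator $\widehat f$ is any minimizer of $\hJ$ over $\cF$; as in \cite{XBX}, one is assumed to exist. Since $\ell$ is $1$-Lipschitz in $u$, any two functions with gradients bounded by $M$ satisfy, pointwise,
\begin{equation}\label{eq:lip}
|\Lambda_f-\Lambda_{\tilde f}|\le|f-\tilde f|+2M\lambda|\nabla f-\nabla\tilde f|.
\end{equation}

Constants, written $C$ or hidden in $\lesssim$ and $\mathcal O$, may depend on $\Omega,p,q,s,L,M^\star,M_0,M$ and on the constants in the tuning relations $\asymp$ below. They never depend on $n$, $N$ or $\lambda$.

\section{Upper bound analysis}\label{sec:upper}

This section states the theorem and the three facts from which it follows. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Convergence rate]\label{thm:main}
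Let Assumption~\ref{ass} hold, and fix a depth $L\ge2+\lceil\log_3(d+s-1)\rceil$. Let $W,S,B\asymp N$, where $N=N_n\to\infty$ and $N=o(n)$, and let $0<\lambda\le1$. Then, with probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:general}
\cE(\widehat f)\lesssim N^{-\frac{2s}{d}}+\lambda^2+\frac{N\log n}{n}.
\end{equation}
In particular, if $N\asymp n^{\frac d{d+2s-2}}$ and $\lambda\asymp N^{-\frac{s-1}d}$, then with the same probability
\begin{equation}\label{eq:rate}
\|\widehat f-f^\star\|_{H^1(\mu)}^2\lesssim n^{-\frac{s-1}{d+2s-2}}\log n .
\end{equation}
\end{theorem}

\begin{remark}
(a). For $s\le4$, the bound \eqref{eq:rate} is Theorem~3.1 of \cite{XBX}, with its constant depth $L=\mathcal O(1)$ made explicit. Larger $s$ needs no change of activation.

\smallskip\noindent
(b). We allow every $M>M_0>M^\star$, as the statement in \cite{XBX} does. The approximation step there \cite[Proposition~A.3]{XBX} asks that both levels be at least a domain-dependent multiple of $M^\star$.

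\smallskip\noindent
(c). The bound \eqref{eq:rate} also holds for non-integer $s>2$. Apply \eqref{eq:general} with $\lfloor s\rfloor$ in place of $s$, and use $\lfloor s\rfloor\ge s-1$.
\end{remark}

\paragraph{Proof outline.}
Lemma~\ref{lem:single} compares the empirical objective with $\cE$ at one function. Lemma~\ref{lem:net} reduces $\cF$ to a finite set, and Proposition~\ref{prop:approx} supplies a network $f_0$ with small $\cE(f_0)$. A union bound and the inequality $\hJ(\widehat f)\le\hJ(f_0)$ then give \eqref{eq:general}.

\begin{lemma}[The objective at a fixed function]\label{lem:single}
Let $a:=\sigma'(M)/6$ and fix $\kappa\ge0$. There is a constant $C$ with the following property. For all $0<\lambda\le1$, $t>0$ and $f\in C^1(\overline\Omega)$ with $|f|,|\nabla f|\le M$, with probability at least $1-2e^{-t}$,
\[
a\,\cE(f)-C\Big(\lambda^2+\frac tn\Big)\ \le\ \hJ(f)-\hJ(f^\star)-\kappa\lambda\oP_n|f-f^\star|\ \le\ 2\,\cE(f)+C\Big(\lambda^2+\frac tn\Big).
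\]
\end{lemma}

The case $\kappa=0$ contains the main idea. The extra term is there to absorb the last term of \eqref{eq:net} below.

\begin{lemma}[A finite net]\label{lem:net}
Let $K:=4M/(M_0-M^\star)$. If $W,S,B\le n$ and $n$ is large, there is a set $\cG\subseteq\cF$ with $|\cG|\le n^{CS}$ such that each $f\in\cF$ has a representative $\tilde f\in\cG$ satisfying, at every point of $\Omega$,
\begin{equation}\label{eq:net}
|f-\tilde f|\le\frac1n,\qquad |\nabla f-\nabla\tilde f|\le\frac1n+K|\tilde f-f^\star| .
\end{equation}
\end{lemma}

Since $T'$ is only continuous, rounding the weights need not change the gradient of a clipped network by a comparably small amount. However, clipping acts only where the network is far from $f^\star$, and there the term $K|\tilde f-f^\star|$ covers the whole change.

\begin{proposition}[Approximation]\label{prop:approx}
Let $L$ be as in Theorem~\ref{thm:main}. If $W,S,B\gtrsim N$ and $N$ is large, there is $f_0\in\cF$ with
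\[
\|f_0-f^\star\|\lesssim N^{-\frac sd},\qquad \|\nabla(f_0-f^\star)\|\lesssim N^{-\frac{s-1}d}.
\]
\end{proposition}

Here cubic B-splines serve only as a partition of unity. The accuracy comes from local polynomials, which is why $s$ is unrestricted.

\paragraph{Discussion on the optimality gap.}
Take $N\asymp(n/\log n)^{\frac d{d+2s}}$ and $\lambda\asymp N^{-\frac sd}$. All three terms in \eqref{eq:general} are then of order $\lambda^2$, and dividing by $\lambda$ gives
\[
\|\widehat f-f^\star\|_{H^1(\mu)}^2\lesssim(\log n/n)^{\frac s{d+2s}}.
\]
So the exponent found in \cite{XY} for convex sieves holds for sparse networks as well. At $s=2$ it equals the exponent $2(s-1)/(d+2s)$ of the minimax lower bound \cite[Theorem~4.1]{XBX}. For $s>2$ a gap remains.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app}

\paragraph{Appendix roadmap.}
Appendices~\ref{app:single}--\ref{app:approx} are independent of one another. Appendix~\ref{app:main} combines them.

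\paragraph{Notation and standard facts.}
We write $\Sob^{r,\tau}$ for the Sobolev space of functions with $r$ derivatives in $L^\tau$, with respect to Lebesgue measure. Here $r\ge1$ is an integer and $1\le\tau\le\infty$. We use the following results.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite[Theorem~2.10]{BLM}. Let $Z_i$ be finitely many independent random variables with $|Z_i|\le b$ and $\sum_i\E Z_i^2\le v$. Then $|\sum_i(Z_i-\E Z_i)|\le\sqrt{2vt}+bt$ with probability at least $1-2e^{-t}$.
\item \emph{Stein's extension theorem} \cite[Chapter~VI, Theorem~5]{Stein}. A bounded Lipschitz domain $\Omega$ has a linear extension operator that is bounded from $\Sob^{r,\tau}(\Omega)$ to $\Sob^{r,\tau}(\R^d)$ for all $r,\tau$ simultaneously.
\item \emph{The Bramble--Hilbert lemma} \cite[Theorem~3.1.1]{Ciarlet}. On a cube $Q$, the distance in $\Sob^{r,\tau}(Q)$ from $v$ to the polynomials of degree less than $r$ is at most $C(Q,r,\tau)\|\nabla^rv\|_{L^\tau(Q)}$.
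\end{itemize}

\subsection{Proof of Lemma~\ref{lem:single}}\label{app:single}

Put $h:=f-f^\star$, $\cE:=\cE(f)$ and $g:=\Lambda_f-\Lambda_{f^\star}-\kappa\lambda|h|$. The quantity to be bounded is $\oP_ng$.

\proofstep{Step 1: The mean.}
On $[-M,M]$ we have $6a\le\partial_u^2\ell=\sigma'\le\frac14$. By Taylor's formula, there is a function $w$ with $3a\le w\le\frac18$ such that
\[
g=(\sigma(f^\star)-y)h+\big[wh^2+\lambda|\nabla h|^2\big]+\lambda\big[2\nabla f^\star\cdot\nabla h-\kappa|h|\big].
\]
Apply $\oP$ to the three terms. The first gives zero, because $\sigma(f^\star)p=(1-\sigma(f^\star))q$. The second gives a number between $3a\cE$ and $\cE$. For the third, the divergence theorem and the Neumann condition yield
\[
\Big|\int_\Omega\rho\,\nabla f^\star\cdot\nabla h\,dx\Big|=\Big|\int_\Omega h\,\operatorname{div}(\rho\nabla f^\star)\,dx\Big|\le C\|h\|.
\]
So the third term contributes at most $C\lambda\|h\|\le a\cE+C\lambda^2$ in absolute value. Hence
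\begin{equation}\label{eq:mean}
2a\,\cE-C\lambda^2\le\oP g\le(1+a)\,\cE+C\lambda^2 .
\end{equation}

\proofstep{Step 2: The fluctuation.}
By \eqref{eq:lip} and $\lambda\le1$, we have $|g|\le(1+\kappa)|h|+2M\lambda|\nabla h|$. Thus $|g|\le C$ and $\oP g^2\le C\cE$. The $2n$ variables $g(X_i^p,0)$ and $g(X_i^q,1)$ are independent, and their second moments sum to $2n\oP g^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
|\oP_ng-\oP g|\le C\sqrt{\cE t/n}+Ct/n\le a\,\cE+Ct/n .
\]
Combine this with \eqref{eq:mean}, noting that $1+2a\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

\proofstep{Step 1: Rounding the parameters.}
The vector $\theta$ has $D\le Cn^2$ coordinates. Regard each unit of the network, before activation, as a function of $(x,\theta)\in\overline\Omega\times[-n,n]^D$; it is $C^2$ because $\eta$ is. In the first layer, these functions and their partial derivatives of order at most two are bounded by $Cn$. By the chain rule, such a bound $A\ge1$ in one layer gives the bound $Cn^2A^3$ in the next. As $L$ is fixed, the final bound is a power of $n$. The mean value theorem now gives a constant $C_1$ such that, on $\Omega$,
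\[
|u_\theta-u_{\tilde\theta}|+|\nabla u_\theta-\nabla u_{\tilde\theta}|\le n^{C_1}\|\theta-\tilde\theta\|_\infty
\qquad\text{for }\theta,\tilde\theta\in[-n,n]^D.
\]
Let $\delta:=n^{-C_1-1}$. Group the vectors $\theta$ admitted in the definition of $\cF$ by the value of the integer vector $\lfloor\theta/\delta\rfloor$. This vector has at most $S$ nonzero entries, each of size at most $n/\delta+1$. So there are at most $(D(2n/\delta+3))^S\le n^{CS}$ groups. Choose one $\tilde\theta$ from each group, and let $\cG$ consist of the functions $T\circ u_{\tilde\theta}$. Every $f=T\circ u\in\cF$ then has a representative $\tilde f=T\circ\tilde u\in\cG$ with $|u-\tilde u|+|\nabla u-\nabla\tilde u|\le1/n$.

\proofstep{Step 2: Clipping.}
The first inequality in \eqref{eq:net} holds because $T$ is $1$-Lipschitz. For the second, let $\gamma:=(M_0-M^\star)/2$, assume $n\ge1/\gamma$, and fix a point of $\Omega$. If $|\tilde f-f^\star|\ge\gamma$ there, then
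\[
|\nabla f-\nabla\tilde f|\le2M=K\gamma\le K|\tilde f-f^\star|.
\]
Otherwise $|\tilde f|<M_0-\gamma$. Since $T$ is nondecreasing and is the identity on $[-M_0,M_0]$, this forces $|\tilde u|<M_0-\gamma$, and hence $|u|<M_0$. So $T'(u)=T'(\tilde u)=1$ and $|\nabla f-\nabla\tilde f|=|\nabla u-\nabla\tilde u|\le1/n$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

By Stein's theorem, we may extend $f^\star$ to an element of $\Sob^{s,2}(\R^d)\cap\Sob^{2,\infty}(\R^d)$. Let $m:=\lfloor cN^{1/d}\rfloor$, where the small constant $c>0$ is chosen in Step~2.

\proofstep{Step 1: Gluing local polynomials.}
The cubic B-spline $\beta(t):=\frac16\sum_{j=0}^4(-1)^j\binom4j\eta(t-j)$ is the convolution of four copies of $\mathbf 1_{[0,1)}$. It therefore vanishes outside $(0,4)$, and its integer translates sum to one. So $\phi(z):=\prod_{i=1}^d\beta(z_i)$ vanishes outside $Q:=(0,4)^d$, and its translates by $\mathbb Z^d$ sum to one.

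Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto the polynomials of degree less than $s$. Let $k$ range over the $\mathcal O(m^d)$ points of $\mathbb Z^d$ for which $Q_k:=(k+Q)/m$ meets $\Omega$. Define
\[
v_k(z):=f^\star\Big(\frac{z+k}m\Big),\qquad e_k:=\phi\cdot(v_k-\Pi v_k),\qquad u(x):=\sum_k(\phi\cdot\Pi v_k)(mx-k).
\]
Then $f^\star(x)-u(x)=\sum_ke_k(mx-k)$ for $x\in\Omega$.

Let $(r,\tau)$ be either $(s,2)$ or $(2,\infty)$. The map $\Pi$ is bounded on $\Sob^{r,\tau}(Q)$, because this space embeds in $L^2(Q)$ and all norms on the range of $\Pi$ are equivalent. Also, $\Pi$ fixes the polynomials of degree less than $r$. The Bramble--Hilbert lemma therefore gives
\[
\|e_k\|_{\Sob^{1,\tau}(Q)}\lesssim\|\nabla^rv_k\|_{L^\tau(Q)}=m^{d/\tau-r}\|\nabla^rf^\star\|_{L^\tau(Q_k)} .
\]
Each point lies in at most $4^d$ of the cubes $Q_k$. Rescaling and summing over $k$, we get
\begin{equation}\label{eq:approx}
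\|\nabla^j(f^\star-u)\|_{L^\tau(\Omega)}\lesssim m^{j-r}\|\nabla^rf^\star\|_{L^\tau(\R^d)}\lesssim m^{j-r},\qquad j=0,1 .
\end{equation}
Since $\rho$ is bounded, the case $(s,2)$ of \eqref{eq:approx} gives the claimed error bounds for $u$. The case $(2,\infty)$ shows that $|u|$ and $|\nabla u|$ are at most $M^\star+C/m\le M_0$ on $\Omega$ when $N$ is large. Hence $f_0:=T\circ u$ equals $u$ on $\Omega$ and satisfies the gradient constraint.

\proofstep{Step 2: Writing $u$ as a network.}
From $t^3=\eta(t)-\eta(-t)$ we obtain
\[
t_1t_2t_3=\frac1{24}\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,\eta(\epsilon_1t_1+\epsilon_2t_2+\epsilon_3t_3).
\]
So one hidden layer can multiply three numbers. Setting factors equal to $1$, it can also multiply two numbers or copy one. For a multi-index $\alpha$ of order less than $s$, the function $z^\alpha\phi(z)$ is a product of at most $d+s-1\le3^{L-2}$ factors of the form $z_i$ or $\beta(z_i)$. One hidden layer computes these factors, and $L-2$ more multiply them. Thus $z^\alpha\phi(z)$ is a network of depth $L$ that does not depend on $m$.

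The function $u$ is a linear combination of $\mathcal O(m^d)$ such networks, evaluated at $z=mx-k$ with $|k|\lesssim m$. The coefficients are those of the polynomials $\Pi v_k$, so they are bounded by $C\|f^\star\|_{L^\infty(\R^d)}$. Placing these networks side by side represents $u$ with depth $L$, with width and sparsity $\mathcal O(m^d)$, and with parameters of size $\mathcal O(m)$. For small $c$ these are at most $W$, $S$ and $B$, and unused units receive zero weights. Hence $f_0\in\cF$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We always have $\|\widehat f-f^\star\|_{H^1(\mu)}^2\le8M^2$, so finitely many values of $n\ge2$ can be absorbed into the constants. Assume then that $n$ is large; in particular $W,S,B\le n$. Take $\cG$ from Lemma~\ref{lem:net} and $f_0$ from Proposition~\ref{prop:approx}. Neither depends on the data. Since $2(s-1)\ge s$,
\begin{equation}\label{eq:f0}
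\cE(f_0)\lesssim N^{-\frac{2s}d}+\lambda N^{-\frac sd}\lesssim N^{-\frac{2s}d}+\lambda^2 .
\end{equation}

\proofstep{Step 1: The union bound.}
Let $t:=\log\big(n^2(|\cG|+1)\big)\lesssim N\log n$. Apply Lemma~\ref{lem:single} to $f_0$ with $\kappa=0$, and to each member of $\cG$ with $\kappa=2MK$. All these bounds hold together with probability at least $1-2n^{-2}$, and we work on that event.

\proofstep{Step 2: The comparison.}
Let $\tilde f\in\cG$ be the representative of $\widehat f$. By \eqref{eq:lip}, \eqref{eq:net} and the minimality of $\widehat f$,
\[
\hJ(\tilde f)-2MK\lambda\,\oP_n|\tilde f-f^\star|\le\hJ(\widehat f)+\frac{1+2M}n\le\hJ(f_0)+\frac{1+2M}n .
\]
Subtract $\hJ(f^\star)$. Using the lower bound of Lemma~\ref{lem:single} on the left and its upper bound on the right, we find
\[
a\,\cE(\tilde f)\le2\,\cE(f_0)+C\Big(\lambda^2+\frac{N\log n}n\Big).
\]
By \eqref{eq:net}, the triangle inequality and $\lambda\le1$, we also have $\cE(\widehat f)\lesssim\cE(\tilde f)+n^{-2}$. Together with \eqref{eq:f0}, this proves \eqref{eq:general}.

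\proofstep{Step 3: The rate.}
Let $N\asymp n^{\frac d{d+2s-2}}$ and $\lambda\asymp N^{-\frac{s-1}d}$. Then $N/n\asymp\lambda^2$ and $N^{-2s/d}\lesssim\lambda^2$, so \eqref{eq:general} gives $\cE(\widehat f)\lesssim\lambda^2\log n$. By \eqref{eq:energy},
\[
\|\widehat f-f^\star\|_{H^1(\mu)}^2\le\cE(\widehat f)/\lambda\lesssim\lambda\log n\asymp n^{-\frac{s-1}{d+2s-2}}\log n ,
\]
which is \eqref{eq:rate}. \qed

\end{document}
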